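\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{mathpazo}
\usepackage{microtype}
\usepackage{sectsty}
\allsectionsfont{\sffamily}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{($i$)}
\newcommand{\two}{($ii$)}
\newcommand{\three}{($iii$)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{An Order Barrier for Optimal Control on Positive Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
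\noindent Pates and Rantzer identified a class of optimal control problems on cones whose value functions are linear, and obtained linear quadratic control from it through the lift $x\mapsto xx^\top$. We determine how much accuracy other smooth lifts can gain for a smooth nonlinear regulator. Accuracy is the order to which the Bellman recursion is reproduced at the equilibrium, for an open set of terminal weights. The linear quadratic approximation is assumed to be controllable, nondegenerate and free of Riccati-invariant subspaces, which is generic when there are no more inputs than states. Suppose that changes of coordinates make the regulator linear quadratic to order $\kappa$ and no further. Then the best order over the whole class, in all finite dimensions, is $\kappa$ if there are fewer inputs than states, and $2\kappa-1$ if there are equally many. In the first case no cone has higher order than the semi-definite one. In the second case a new family of cones attains the bound on every finite horizon. For a generic regulator the two orders are two and three.
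\end{abstract}

\section*{Notation}

Proper cones are closed, convex, pointed and solid, and $\cC^*$ denotes the dual of a cone $\cC$. We write $\Sym^n$ for the symmetric $n\times n$ matrices. A form is a homogeneous polynomial. Functions of $x$ or of $(x,u)$ are infinitely differentiable and defined near the origin. The symbol $O_j$ stands for a remainder bounded there by a constant times the $j$th power of the norm of the argument.

\section{Introduction}

Our subject is the nonlinear regulator
\begin{align}
  \text{Minimize}\quad&\sum_{t=0}^\infty \ell(x(t),u(t))\text{ over }\{u(t)\}_{t=0}^\infty\label{eq:reg}\\
  \text{subject to}\quad&x(t+1)=f(x(t),u(t)),\quad x(0)=x_0,\notag
\end{align}
with $x\in\R^n$ and $u\in\R^m$ close to an equilibrium at the origin. Here
\[
  f(x,u)=Fx+Gu+O_2,\qquad \ell(x,u)=x^\top Sx+u^\top Ru+O_3,
\]
where $S,R\succ0$. (A cross term in the cost is first removed by linear feedback.) The Bellman operator is
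\[
  (Tw)(x)=\min_u\,[\ell(x,u)+w(f(x,u))],
\]
the minimum being taken near $u=0$. On quadratic parts it acts as the Riccati map
\[
  \Ric(\Lambda)=S+F^\top\Lambda F-F^\top\Lambda G(R+G^\top\Lambda G)^{-1}G^\top\Lambda F.
\]

We compare \eqref{eq:reg} with the problems of Pates and Rantzer \cite{PR}:
\begin{align}
  \text{Minimize}\quad&\sum_{t=0}^\infty[s^\top X(t)+r^\top U(t)]\text{ over }\{U(t)\}_{t=0}^\infty\label{eq:cone}\\
  \text{subject to}\quad&X(t+1)=AX(t)+BU(t),\quad (X(t),U(t))\in\cP,\quad X(0)=X_0.\notag
\end{align}
The cone $\cP$ is proper, and its projection on the state space $\R^N$ is denoted by $\cK$. Call \eqref{eq:cone} \emph{solvable} if it meets the hypotheses of \cite[Theorem~1]{PR}. That is, $AX+BU\in\cK$ for $(X,U)\in\cP$, the pair $(s,r)$ is interior to $\cP^*$, and there is a map $\phi$ with\footnote{We write an infimum, as in \cite[Theorem~2]{PR}. It is attained for all $\mu=r+B^\top\lambda$ with $\lambda\in\cK^*$, and the proof of \cite[Theorem~1]{PR} uses no other $\mu$.}
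\[
  \inf_{U:(X,U)\in\cP}\mu^\top U=\phi(\mu)^\top X\qquad\text{for }X\in\cK,\ (\eta,\mu)\in\cP^*.
\]
The Bellman recursion of a solvable problem is the iteration of the map $\Phi(\lambda)=s+A^\top\lambda+\phi(r+B^\top\lambda)$ on $\cK^*$, since
\begin{equation}\label{eq:Phi}
  \Phi(\lambda)^\top X=\min_{U:(X,U)\in\cP}\left[s^\top X+r^\top U+\lambda^\top(AX+BU)\right].
\end{equation}
By \cite[Theorem~1]{PR}, the value is finite on $\cK$ exactly when $\Phi$ has a fixed point $\lambda_*\in\cK^*$. It then equals $\lambda_*^\top X_0$ and is given by a convex program. This covers the positive systems of \cite{Ran}, and related classes are treated in \cite{LR,LB,AL}. It also covers linear quadratic control \cite{Kal}, with $\cP$ the semi-definite cone, $X=xx^\top$ and $\Phi=\Ric$.

The last example suggests a way to treat \eqref{eq:reg}. Append higher monomials, or other functions of $x$, to $xx^\top$, and look for a larger solvable problem that captures the next terms of the optimal cost. There is no algebraic obstacle, because $T$ acts on Taylor polynomials of any fixed degree. This is the principle behind power series methods, from \cite{Alb,Luk} to their recent tensor and Carleman versions \cite{CK,ESM}. For the same reason, conditions for exact finite-dimensional embeddings of the dynamics \cite{SHCZ,KS} place no limit on the order that can be reached.

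We show that the order structure of \eqref{eq:Phi} does place a limit. Under generic assumptions on $(F,G,S,R)$ with $m\le n$, we find the highest order to which a solvable problem of any finite dimension can reproduce $T$ on an open set of terminal weights. If $m<n$, the semi-definite cone already reaches it after a change of coordinates. If $m=n$, one can do better, but only by a fixed amount. To our knowledge no obstruction at finite order was previously known for this class. The closest precedents are Godunov's barrier for monotone difference schemes \cite{God} and Korovkin's limits on approximation by positive operators \cite{Kor}. From the latter we borrow the idea of testing with non-negative functions that vanish at a chosen point.

\section{Main Result}

We make two assumptions on the linear quadratic approximation.
\begin{itemize}
\item[(A1)] $F$ is invertible, $G$ has full column rank, and $(F,G)$ is controllable.
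\item[(A2)] If a subspace $\cL\subseteq\Sym^n$ contains $\Ric(\Lambda)$ for every positive semi-definite $\Lambda\in\cL$, then $\cL=\Sym^n$.
\end{itemize}
Assumption (A2) excludes structured problems of the kind in \cite[Section~3.3]{PR}. Put $D=GR^{-1}G^\top$. The expansion
\begin{equation}\label{eq:ricexp}
  \Ric(t\Lambda)=S+tF^\top\Lambda F-t^2F^\top\Lambda D\Lambda F+O(t^3)
\end{equation}
shows that (A2) holds whenever the matrices $(F^i)^\top SF^i$, $0\le i<n(n+1)/2$, are linearly independent. They are so if $F$ is diagonal with distinct prime entries and $S$ has no zero entry, by Vandermonde's determinant. Hence, for $1\le m\le n$, both assumptions hold outside a proper algebraic set of data.

\begin{defn}\label{def:model}
A \emph{cone model of order} $k\ge2$ for \eqref{eq:reg} is a solvable problem \eqref{eq:cone} together with a smooth map $\chi$ from a neighbourhood of $0\in\R^n$ into $\cK$, with $\chi(0)=0$, such that the functions $w_\lambda(x)=\lambda^\top\chi(x)$ satisfy
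\begin{equation}\label{eq:order}
  Tw_\lambda=w_{\Phi(\lambda)}+O_{k+1}
\end{equation}
for all $\lambda$ in some non-empty open set $\Omega\subseteq\cK^*$.
\end{defn}

The dimension, the cone and the lift are unrestricted, and $\Omega$ can be arbitrarily small. A single $\lambda$ would not do: if $J=TJ\ge0$, then $\chi=J$ and $\Phi(\lambda)=(1+\lambda)/2$ satisfy \eqref{eq:order} at $\lambda=1$. Since $w_\lambda\ge0$ for $\lambda\in\Omega$, we have $\chi=O_2$. We write $w_\lambda=x^\top\Lambda(\lambda)x+O_3$, and note that $\Lambda(\lambda)\succeq0$ on $\cK^*$.

The next definition adds a cost to the approximate linearization of Krener \cite{Kre}.

\begin{defn}\label{def:lq}
The regulator is \emph{linear quadratic to order} $k\ge2$ if there are new coordinates $\theta(x)=x+O_2$ and $\nu(x,u)=u+O_2$ such that
\begin{align}
  \theta(f(x,u))&=F\theta(x)+G\nu(x,u)+O_k,\label{eq:lqf}\\
  \ell(x,u)&=\theta(x)^\top S\theta(x)+\nu(x,u)^\top R\nu(x,u)+O_{k+1}.\label{eq:lql}
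\end{align}
The supremum of such $k$ is denoted by $\kappa\in\{2,3,\ldots,\infty\}$.
\end{defn}

\begin{thm}\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}. For every integer $k\ge2$, each of the statements below implies the other two:
\begin{itemize}
\item[\one] The regulator \eqref{eq:reg} has a cone model of order $k$.
\item[\two] Either $m<n$ and $k\le\kappa$, or $m=n$ and $k\le2\kappa-1$.
\item[\three] The regulator has a cone model in which \eqref{eq:order} holds for every $\lambda\in\cK^*$.
\end{itemize}
For $k\le\kappa$, the model in \three{} can be taken on the semi-definite cone, with $\chi=\theta\theta^\top$.
\end{thm}

The proof rests on three lemmas, for which we need some basic facts about $\Phi$ and $T$.

By \eqref{eq:Phi}, for each $X\in\cK$ the function $\lambda\mapsto\Phi(\lambda)^\top X$ is non-negative and concave on $\cK^*$, non-decreasing along directions in $\cK^*$, and bounded above by an affine function. Since $\cK$ spans $\R^N$, the map $\Phi$ is continuous on the interior of $\cK^*$, and
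\begin{equation}\label{eq:growth}
  |\Phi(\lambda)|\le \text{const}\cdot(1+|\lambda|)\qquad\text{on }\cK^*.
\end{equation}
For $\lambda,p\in\cK^*$, the quotient $\Phi(\lambda+tp)^\top X/t$ decreases to $\inf_Up^\top(AX+BU)$ as $t\to\infty$. Therefore
\begin{equation}\label{eq:recession}
  \lim_{t\to\infty}\Phi(\lambda+tp)/t\quad\text{exists and does not depend on }\lambda.
\end{equation}

Next let $w=x^\top\Lambda x+O_3$ with $H_\Lambda=R+G^\top\Lambda G\succ0$. By the implicit function theorem, the minimizer $u_w(x)$ in $Tw$ is the only critical point near $u=0$, and it depends smoothly on $x$ and on parameters in $w$. With $g_w(x)=f(x,u_w(x))$ we have $u_w=K_\Lambda x+O_2$ and $g_w=F_\Lambda x+O_2$, where
\[
  K_\Lambda=-H_\Lambda^{-1}G^\top\Lambda F,\qquad F_\Lambda=F+GK_\Lambda=(I+D\Lambda)^{-1}F.
\]
In particular $g_w$ is locally invertible. Differentiation of the critical value gives
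\begin{equation}\label{eq:derivs}
  \frac{d}{dt}T(w+tv)\Big|_{t=0}=v\circ g_w,\qquad
  \frac{d^2}{dt^2}T(w+tv)\Big|_{t=0}=-\big(\nabla v^\top M_w\nabla v\big)\circ g_w.
\end{equation}
Here $M_w(g_w(x))=f_u[\partial_u^2(\ell+w\circ f)]^{-1}f_u^\top\succeq0$, evaluated at $(x,u_w(x))$, so that $M_w(0)=\frac12GH_\Lambda^{-1}G^\top$. Integrating the first formula, we find that
\begin{equation}\label{eq:lead}
  T(w+v)=Tw+h\circ F_\Lambda+O_{j+1}\qquad\text{if }v=h+O_{j+1},
\end{equation}
for any form $h$ of degree $j\ge3$. In particular, $T$ is well defined modulo $O_{k+1}$.

The first lemma says that a model of order above $\kappa$ must contain all forms of some higher degree as leading terms.

\begin{lem}\label{lem:forms}
Assume \textup{(A1)} and \textup{(A2)}. In every cone model, $\lambda\mapsto\Lambda(\lambda)$ maps $\R^N$ onto $\Sym^n$. If the order exceeds $\kappa$, then there is a $j$ with $3\le j\le\kappa+1$ such that every form $h$ of degree $j$ satisfies $w_\lambda=h+O_{j+1}$ for some $\lambda\in\R^N$.
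\end{lem}

\begin{proof}
The proof is given in Appendix~\ref{app:forms}.
\end{proof}

The second lemma is the main step. It shows that accuracy cannot stay confined to $\Omega$, but spreads along entire rays. Given a model of order $k$, fix $\lambda_0\in\Omega$ and an open ball $\cB$ about the origin with $\lambda_0+\cB\subseteq\Omega$. Write $u_0$, $F_0$ and $H$ for $u_w$, $F_\Lambda$ and $H_\Lambda$ at $w=w_{\lambda_0}$. For $\delta\in\cB$, form the second differences
\begin{align*}
  p(\delta)&=2\Phi(\lambda_0)-\Phi(\lambda_0+\delta)-\Phi(\lambda_0-\delta),\\
  \pi_\delta&=2Tw_{\lambda_0}-Tw_{\lambda_0+\delta}-Tw_{\lambda_0-\delta}.
\end{align*}
Then $p(\delta)\in\cK^*$ by concavity, and $w_{p(\delta)}=\pi_\delta+O_{k+1}$ by \eqref{eq:order}. With $w(t)=w_{\lambda_0+t\delta}$, formula \eqref{eq:derivs} gives
\begin{equation}\label{eq:pi}
  \pi_\delta=\int_{-1}^1(1-|t|)\,\big(\nabla w_\delta^\top M_{w(t)}\nabla w_\delta\big)\circ g_{w(t)}\,dt\ \ge0.
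\end{equation}

\begin{lem}\label{lem:spread}
Assume \textup{(A1)} and \textup{(A2)}. Let $\delta_0\in\cB$ be such that the $m\times n$ matrix $G^\top\Lambda(\delta_0)$ has a non-trivial kernel. Then \eqref{eq:order} holds at $\bar\lambda=\lambda_1+tp(\delta_0)$ for all $\lambda_1\in\Omega$ and all $t>0$.
\end{lem}

\begin{proof}
Put $\lambda(\delta,\sigma)=\bar\lambda-(t-\sigma)p(\delta)$, so that $\lambda(\delta_0,0)=\lambda_1$ and $\lambda(\delta,t)=\bar\lambda$. By continuity there are a closed ball $\cD\subset\cB$ about $\delta_0$ and a number $\eta\in(0,t]$ such that $\lambda(\delta,\sigma)\in\Omega$ for $\delta\in\cD$ and $0\le\sigma\le\eta$. The remainders below are uniform over this compact set of parameters, by Taylor's theorem and \eqref{eq:growth}.

We first arrange for $\pi_\delta$ to vanish at a prescribed point. Choose a unit vector $y_0$ with $G^\top\Lambda(\delta_0)F_0y_0=0$. For small $y\ne0$, consider the linear map
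\[
  L_y:\R^N\to\R^m,\qquad L_y\delta=|y|^{-1}\,\partial_u(w_\delta\circ f)(y,u_0(y)).
\]
As $y\to0$ and $y/|y|\to y_0$, it tends to $\delta\mapsto2G^\top\Lambda(\delta)F_0y_0$. The limit vanishes at $\delta_0$, and it is onto by Lemma~\ref{lem:forms}. Hence for every small $y$ in an open cone around $y_0$ there is a $\delta\in\cD$ with $L_y\delta=0$. For this $\delta$, the input $u_0(y)$ is the critical point in all three terms of $\pi_\delta(y)$, so $\pi_\delta(y)=0$. Since $\pi_\delta\ge0$, also $\nabla\pi_\delta(y)=0$.

Now let $\bar w=w_{\bar\lambda}$. For all small $x$ in some open cone, the point $y=g_{\bar w}(x)$ is of the kind just considered. Take the corresponding $\delta$. Subtracting a multiple of $\pi_\delta$ from $\bar w$ changes neither the value nor the gradient at $y$, so $u_{\bar w}(x)$ remains the critical point. Thus, for $0\le\sigma\le\eta$,
\[
  (T\bar w)(x)=T\big(\bar w-(t-\sigma)\pi_\delta\big)(x)=(Tw_{\lambda(\delta,\sigma)})(x)+O_{k+1}.
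\]
By \eqref{eq:order}, the function $\varphi(\sigma)=\Phi(\lambda(\delta,\sigma))^\top\chi(x)$ therefore equals $(T\bar w)(x)+O_{k+1}$ at both $\sigma=0$ and $\sigma=\eta$. It is non-decreasing and concave on $[0,t]$, because $p(\delta)\in\cK^*$ and $\chi(x)\in\cK$. Hence
\[
  \varphi(0)\le\varphi(t)\le\varphi(0)+\frac t\eta\big(\varphi(\eta)-\varphi(0)\big).
\]
As $\varphi(t)=w_{\Phi(\bar\lambda)}(x)$, the smooth function $w_{\Phi(\bar\lambda)}-T\bar w$ is $O_{k+1}$ on an open cone. Its Taylor polynomial of degree $k$ must then vanish, which is \eqref{eq:order}.
\end{proof}

The third lemma supplies the matching construction.

\begin{lem}\label{lem:construct}
Assume \textup{(A1)}, $m=n$ and $\kappa<\infty$. Then there is a cone model in which \eqref{eq:order} holds with $k=2\kappa-1$ for every $\lambda\in\cK^*$.
\end{lem}

\begin{proof}
The proof is given in Appendix~\ref{app:construct}.
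\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\three$\implies$\one: This is immediate.

\two$\implies$\three: Let $k\le\kappa$ and $w=\theta^\top\Lambda\theta$ with $\Lambda\succeq0$. In the coordinates of Definition~\ref{def:lq}, the function $\ell+w\circ f$ differs by $O_{k+1}$ from its quadratic part, and both have minimizers of size $O_1$. Hence $Tw=\theta^\top\Ric(\Lambda)\theta+O_{k+1}$, and the solvable problem of \cite[Section~3.1]{PR} with $\chi=\theta\theta^\top$ is the required model. The remaining values of $k$ are covered by Lemma~\ref{lem:construct}.

\one$\implies$\two{} when $m=n$: Suppose that $k\ge2\kappa$. Lemma~\ref{lem:forms} gives $\delta_0\in\cB$ with $w_{\delta_0}=h+O_{j+1}$, where $h$ is a non-zero form of degree $j$ and $3\le j\le\kappa+1$. Put $p=p(\delta_0)$. Since $2j-2\le k$, it follows from \eqref{eq:pi} that
\[
  w_p=q+O_{2j-1},\qquad q=\tfrac12\big(\nabla h^\top GH^{-1}G^\top\nabla h\big)\circ F_0.
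\]
The form $q$ has degree $2j-2\ge4$, and it is non-zero because $G$ is invertible. As $\Lambda(\delta_0)=0$, Lemma~\ref{lem:spread} applies. Together with \eqref{eq:lead} it gives
\[
  w_{\Phi(\lambda+tp)}=Tw_\lambda+t\,q\circ F_{\Lambda(\lambda)}+O_{2j-1}\qquad\text{for }\lambda\in\Omega,\ t>0.
\]
Compare the terms of degree $2j-2$, divide by $t$ and let $t\to\infty$. By \eqref{eq:recession}, the form $q\circ F_\Lambda$ is the same for all $\Lambda$ in the open set $\Lambda(\Omega)\subseteq\Sym^n$. But replacing $\Lambda$ by $\Lambda+\varepsilon(\Lambda+D^{-1})$ divides the invertible matrix $F_\Lambda$ by $1+\varepsilon$. This is a contradiction.

\one$\implies$\two{} when $m<n$: Suppose that $k>\kappa$. Lemma~\ref{lem:spread} now applies to every $\delta_0\in\cB$. We shall use it to reach weights of size $t$ at which the closed loop matrix has size $\sqrt t$.

Let $V=\Lambda(\delta)$ and $\Lambda_0=\Lambda(\lambda_0)$. Completion of squares gives
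\[
  \Ric(\Lambda_0+V)=\Ric(\Lambda_0)+F_0^\top\big[V-VG(H+G^\top VG)^{-1}G^\top V\big]F_0.
\]
Hence $\Lambda(p(\delta))=YY^\top$, where
\[
  Y=F_0^\top VG\big[(H+G^\top VG)^{-1}+(H-G^\top VG)^{-1}\big]^{1/2}.
\]
With $Z=GH^{-1/2}$ and $C=Z^\top Y$, a second completion of squares gives
\begin{equation}\label{eq:gain}
  F_{\Lambda_0+tYY^\top}=F_0-Z\big[t(I+tCC^\top)^{-1}C\big]Y^\top F_0.
\end{equation}

Every $m$-dimensional subspace of $\R^n$ is the range of $VG$ for some $V\in\Sym^n$. Indeed, by polar decomposition it has a basis matrix $Y_0$ with $G^\top Y_0$ symmetric, and then $VG=Y_0$ has a symmetric solution. The range of $F_0^\top VG$ can therefore also be prescribed. Taking it to be the range of $G$ shows that the polynomial $\delta\mapsto\det(G^\top F_0^\top\Lambda(\delta)G)$ is not identically zero. Since $m<n$, we can instead take it to contain a non-zero vector of $\ker G^\top$. After scaling, this gives $\delta_\infty\in\cB$ for which $Y$ has rank $m$ and $C$ is singular.

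Choose $\delta_i\to\delta_\infty$ with $C$ invertible. The smallest singular value $\sigma_i$ of $C$ is positive and tends to zero. Put
\[
  t_i=\sigma_i^{-2},\qquad \bar\lambda_i=\lambda_0+t_ip(\delta_i),\qquad F_i=F_{\Lambda(\bar\lambda_i)}.
\]
The bracket in \eqref{eq:gain} has the singular value $t_i\sigma_i/(1+t_i\sigma_i^2)=\sqrt{t_i}/2$. Both $Z$ and the limit of $Y$ have full column rank, so $\|F_i\|\ge c\sqrt{t_i}$ for some $c>0$ and all large $i$. On the other hand, $|\bar\lambda_i|=O(t_i)$.

Pass to a subsequence along which $F_i/\|F_i\|$ tends to a matrix $F_\infty\ne0$. Let $j$ be as in Lemma~\ref{lem:forms}, so $3\le j\le k$. Choose a form $h$ of degree $j$ with $h\circ F_\infty\ne0$, scaled so that $w_e=h+O_{j+1}$ for some $e\in\cB$. By Lemma~\ref{lem:spread}, \eqref{eq:order} holds at both $\bar\lambda_i$ and $\bar\lambda_i+e$. Then \eqref{eq:lead} gives
\[
  w_{\Phi(\bar\lambda_i+e)}-w_{\Phi(\bar\lambda_i)}=h\circ F_i+O_{j+1}.
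\]
By \eqref{eq:growth}, the Taylor coefficients of degree $j$ on the left are $O(t_i)$. The norm of $h\circ F_i$ is at least a positive multiple of $\|F_i\|^j$, and hence of $t_i^{3/2}$. This contradiction finishes the proof.
\end{proof}

Although Definition~\ref{def:model} concerns one Bellman step, the barrier also applies to infinite horizon values. Suppose that a solvable problem has finite value, and that for every $s'$ near $s$ its value at $\chi(x)$ agrees up to $O_{k+1}$ with a smooth solution of the perturbed Bellman equation $J=(s'-s)^\top\chi+TJ$. The fixed point $\lambda_*$ is interior to $\cK^*$, because $(s,r)$ is interior to $\cP^*$. Each $\lambda$ near $\lambda_*$ is the fixed point for $s'=s+\lambda-\Phi(\lambda)$. Hence $w_\lambda=J+O_{k+1}$, and \eqref{eq:order} follows.

Conversely, a model as in \three{} gives every finite horizon cost to order $k$. The semi-definite model also has finite value on the infinite horizon. We do not claim this for all the models of Lemma~\ref{lem:construct}, but Section~\ref{sec:scalar} gives a model of order $2\kappa-1$ for which it holds.

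To apply Theorem~\ref{thm:main} one has to know $\kappa$. The next result shows that it usually takes its smallest value.

\begin{thm}\label{thm:kappa}
Assume \textup{(A1)}.
\begin{itemize}
\item[\one] If $f=Fx+Gu$ and $\ell=q(x)+u^\top Ru$, then the regulator is linear quadratic to order $k$ if and only if $q=x^\top Sx+O_{k+1}$.
\item[\two] For fixed $(F,G,S,R)$ and general $f$ and $\ell$, we have $\kappa=2$ unless the quadratic terms of $f$ and the cubic terms of $\ell$ lie jointly in a certain proper linear subspace.
\end{itemize}
\end{thm}

\begin{proof}
\one: Only necessity needs a proof. Differentiating \eqref{eq:lql} once in $u$ at $u=0$ gives $\nu(x,0)=O_k$. Differentiating twice gives $\nu_u^\top R\nu_u=R+O_{k-1}$, where $\nu_u=\partial_u\nu(x,0)$. Thus
\begin{equation}\label{eq:nu}
  \nu(x,0)=O_k,\qquad \nu_uR^{-1}\nu_u^\top=R^{-1}+O_{k-1},\qquad q=\theta^\top S\theta+O_{k+1}.
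\end{equation}
This much uses only the form of $\ell$. Let $\Theta$ be the Jacobian of $\theta$. Differentiating \eqref{eq:lqf} at $u=0$ gives
\[
  \Theta(Fx)G=G\nu_u+O_{k-1},\qquad \Theta(Fx)F=F\Theta(x)+O_{k-1}.
\]
Hence $\Theta P\Theta^\top=P+O_{k-1}$ for $P=D$, then for $P=F^iD(F^i)^\top$, and finally for the sum of these matrices over $0\le i<n$. The sum is positive definite by controllability, and a linear change of coordinates makes it the identity.

Suppose that the lowest nonlinear term $\zeta$ of $\theta$ has degree less than $k$. Then its Jacobian is skew-symmetric. So $\partial_a\partial_b\zeta_c$ is symmetric in $(a,b)$ and skew in $(b,c)$, which forces it to vanish. This is impossible for a non-zero term of degree at least two. Therefore $\theta=x+O_k$, and \eqref{eq:nu} gives the claim.

\two: Let subscripts denote homogeneous terms. We have $\kappa\ge3$ exactly when
\[
  f_2=F\theta_2(x)+G\nu_2(x,u)-\theta_2(Fx+Gu),\qquad \ell_3=2x^\top S\theta_2(x)+2u^\top R\nu_2(x,u)
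\]
for some $\theta_2$ and $\nu_2$. Such pairs $(f_2,\ell_3)$ form a linear subspace, which is proper by \one.
\end{proof}

\section{Examples}

\subsection{The Inverted Pendulum}

For a step length $0<\varepsilon<1$, let
\[
  f(x,u)=\begin{bmatrix}x_1+\varepsilon x_2\\x_2+\varepsilon(\sin x_1+u)\end{bmatrix},\qquad \ell(x,u)=|x|^2+u^2.
\]
Assumption (A1) is clear. By \eqref{eq:ricexp}, a subspace as in (A2) contains
\[
  I,\qquad F^\top F=\begin{bmatrix}1+\varepsilon^2&2\varepsilon\\2\varepsilon&1+\varepsilon^2\end{bmatrix},\qquad
  F^\top DF=\varepsilon^2\begin{bmatrix}\varepsilon^2&\varepsilon\\\varepsilon&1\end{bmatrix}.
\]
These span $\Sym^2$, so (A2) holds as well.

The nonlinearity is $O_3$, so $\kappa\ge3$. Suppose that $\kappa\ge4$. Then \eqref{eq:nu} gives $\nu(x,0)=O_4$, $\nu_u=1+O_3$ and $|\theta|^2=|x|^2+O_5$. Differentiating \eqref{eq:lqf} in $u$ shows that the quadratic and cubic terms of $\theta$ depend on $x_1$ alone. The lowest non-zero one would be orthogonal to $x$ for all $x$, which is impossible. So $\theta=x+O_4$, and \eqref{eq:lqf} gives $f(x,0)=Fx+O_4$, which is false.

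Thus $\kappa=3$. The linearized problem is a cone model of order three, and no cone model of any dimension has order four.

\subsection{A Cone That Improves on the Riccati Equation}\label{sec:scalar}

Let $n=m=1$, $f=Fx+u$ with $F=1/5$, and $\ell=x^2+2x^3+u^2$. Theorem~\ref{thm:kappa} gives $\kappa=2$, so the best order is three. Here is an explicit model of that order. Take
\[
  w_\lambda=ax^2+2bx^3+cx^4,\qquad \lambda=\begin{bmatrix}a&b\\b&c\end{bmatrix}\succeq0.
\]
With $\tau=1/(1+a)$ and $\rho=2+a-\tau$, define
\[
  \Phi(\lambda)=\begin{bmatrix}1&1\\1&2\end{bmatrix}
  +\begin{bmatrix}F^2(1-\tau)&F^3\tau^3b\\F^3\tau^3b&F^4(301c-300b^2/\rho)\end{bmatrix}.
\]
By \eqref{eq:lead}, $Tw_\lambda=w_{\Phi(\lambda)}+O_4$. The second matrix is positive semi-definite, since $b^2/\rho\le c$ and $(1-\tau)c\ge\tau b^2\ge\tau^6b^2$.

After a diagonal scaling, matrix concavity of $\Phi$ amounts to convexity in $(a,b)$ of
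\[
  \tau\xi^2-2\tau^3b\,\xi+300\,b^2/\rho
\]
for every real $\xi$. For $a\ge0$ we have $1/\tau\le\rho\le2/\tau$ and $0\le\rho'/\rho\le2\tau$. Take a direction $(\dot a,\dot b)$ and put $d=\dot b-b\dot a\rho'/\rho$. Minimizing over $\xi$ shows that the second derivative of the first two terms is at least
\[
  -18\tau^5(\dot b-2\tau b\dot a)^2\ge-36\tau^5d^2-144\tau^7(b\dot a)^2.
\]
That of the third term is at least $300\tau d^2+150\tau^5(b\dot a)^2$. Convexity follows. At $a=0$ the comparison is a strict one between quadratic forms in $(\dot b,b\dot a)$ whose coefficients depend only on $a$, so it persists for slightly negative $a$.

By Lemma~\ref{lem:realize} in Appendix~\ref{app:construct}, $\Phi$ comes from a solvable problem. Since $301F^4<1$, the iterates of $\Phi$ from $\lambda=0$ stay bounded, and they increase to a fixed point $\lambda_*$. The convex program of \cite{PR} therefore solves the Bellman equation of this regulator through the cubic term. By Theorem~\ref{thm:main}, no cone model has order four.

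\subsection{A Structured Regulator}

Assumption (A2) cannot be dropped. Let $n=m=2$, let $Q(\alpha)$ be rotation by the angle $\alpha$, and take
\[
  f(x,u)=Q(x_1)x+u,\qquad \ell(x,u)=|x|^2+|u|^2.
\]
Then (A1) holds, and $T(\lambda|x|^2)=\big(1+\lambda/(1+\lambda)\big)|x|^2$ exactly. The scalar linear quadratic problem, with $\chi(x)=|x|^2$, is thus a cone model of every order.

Nevertheless $\kappa=2$. If $\kappa\ge3$, then \eqref{eq:nu} and the $u$-derivative of \eqref{eq:lqf} give $\Theta\Theta^\top=I+O_2$. As in the proof of Theorem~\ref{thm:kappa}, this forces $\theta=x+O_3$. Then $f(x,0)=x+O_3$, which is false. The barrier is avoided because the lift does not see the nonlinearity.

\section{Conclusions}

Under (A1) and (A2), we have found the highest order to which optimal control on positive cones can reproduce the Bellman recursion of a nonlinear regulator. For a generic regulator it is two if $m<n$ and three if $m=n$, however large the cone. The cause is the monotonicity and concavity of $\Phi$, the same properties that make the convex program of \cite{PR} possible.

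The result concerns order at the equilibrium. It does not rule out convergence on a fixed region along a sequence of growing cones, as in Markov chain approximation \cite{KD}. We leave open the best rate of such convergence, and the question of which regulators with $m=n$ have a model of order $2\kappa-1$ with finite infinite horizon value.

\appendix

\section{Proof of Lemma~\ref{lem:forms}}\label{app:forms}

Two ingredients have precedents. Closure under the Bellman operator is differentiated in the study of linear Bellman completeness \cite{GM}, and closure under products of gradients is the mechanism of Ocone's theorem in filtering \cite{Oco}.

\begin{proof}
Let $\cL=\Lambda(\R^N)$. By \eqref{eq:order}, $\Ric$ maps the relatively open set $\Lambda(\Omega)$ into $\cL$. Being rational, it maps into $\cL$ every point of $\cL$ at which it is defined. So $\cL=\Sym^n$ by (A2).

For the second claim we may take $k=\kappa+1$, since a model of one order has every lower order. Let $W$ be the space of all $w_\lambda$, taken modulo $O_{k+1}$. Then $T$ maps a non-empty open subset of $W$ into $W$. For $w$ in that subset and $v,v'\in W$, formula \eqref{eq:derivs} and polarization give
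\begin{equation}\label{eq:closure}
  v\circ g_w\in W,\qquad \big(\nabla v^\top M_w\nabla v'\big)\circ g_w\in W.
\end{equation}
Take $w=w_{\lambda_0}$ and $g=g_w$. Composition with $g$ is injective modulo $O_{k+1}$, and hence a bijection of $W$. Apply the second relation to $v\circ g^i$ and $v'\circ g^i$, compose with $g^{-i-1}$, and sum over $0\le i<n$. The result is
\begin{equation}\label{eq:product}
  \nabla v^\top\bar M\,\nabla v'\in W\qquad\text{for all }v,v'\in W,
\end{equation}
where $\bar M$ is a smooth symmetric matrix function with
\[
  \bar M(0)=\tfrac12\sum_{i=0}^{n-1}F_0^iGH^{-1}G^\top(F_0^i)^\top.
\]
This matrix is positive definite, because feedback preserves controllability.

For $3\le j\le k$, let $W_j$ be the space of forms $h$ of degree $j$ such that some element of $W$ equals $h+O_{j+1}$. By \eqref{eq:product}, $W_j$ is invariant under the operators $h\mapsto(\bar M(0)Vx)^\top\nabla h$ with $V\in\Sym^n$. In linear coordinates with $\bar M(0)=I$, these operators and their commutators span all the operators $x_a\partial_b$. Repeated use of $x_1\partial_b$ takes any non-zero form of degree $j$ to a non-zero multiple of $x_1^j$, from which the operators $x_a\partial_1$ produce every monomial. So $W_j$ is either zero or the space of all forms of degree $j$.

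It remains to exclude the case $W_3=\cdots=W_k=0$. In that case an element of $W$ is determined by its quadratic part. Let $v_0\in W$ have quadratic part $\frac12x^\top\bar M(0)^{-1}x$, and put $\xi=\bar M\nabla v_0=x+O_2$. For $v\in W$, the function $\xi^\top\nabla v$ lies in $W$ and has the same quadratic part as $2v$. Hence
\[
  \xi^\top\nabla v=2v+O_{k+1}.
\]
We now linearize the vector field $\xi$ by Poincar\'e's method. If its lowest nonlinear term is $\xi_i$, of degree $i$, then the coordinate change $x\mapsto x-\xi_i(x)/(i-1)$ removes that term. After finitely many such changes, $\xi=x+O_k$. Euler's identity then shows that $W$ is the space of quadratic forms in the new coordinates.

Let $G^+$ be a left inverse of $G$, and take $G^+(f(x,u)-Fx)=u+O_2$ as the new input. Let $w=x^\top\Lambda x$ with $\Lambda\in\Lambda(\Omega)$. By \eqref{eq:closure}, the square of each component of $g_w$ is quadratic modulo $O_{k+1}$. Each component has a non-zero linear part, so $g_w=F_\Lambda x+O_k$. Consequently $u_w=G^+(g_w-Fx)=K_\Lambda x+O_k$, and
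\[
  f(x,K_\Lambda x)=F_\Lambda x+O_k,\qquad \ell(x,K_\Lambda x)=Tw-w\circ g_w+O_{k+1}.
\]
The last expression is quadratic modulo $O_{k+1}$. So the terms of $f$ of degrees $2,\ldots,k-1$ and the terms of $\ell$ of degrees $3,\ldots,k$ vanish at all points $(x,K_\Lambda x)$.

These points fill a set with non-empty interior, because the derivative of $\Lambda\mapsto K_\Lambda x$ is $V\mapsto-H_\Lambda^{-1}G^\top VF_\Lambda x$, which is onto $\R^m$ for $x\ne0$. The terms in question therefore vanish identically. The regulator is then linear quadratic to order $k=\kappa+1$, contrary to the definition of $\kappa$.
\end{proof}

\section{Proof of Lemma~\ref{lem:construct}}\label{app:construct}

We first record how a concave map gives rise to a solvable problem.

\begin{lem}\label{lem:realize}
Let $\cC\subseteq\R^N$ be a proper cone with interior point $e$. Let $\Phi:\cC-e\to\R^N$ be continuous, with $\lambda\mapsto\Phi(\lambda)^\top X$ concave for every $X\in\cC^*$. If $\Phi$ maps $\cC$ into the interior of $\cC$, then there is a solvable problem with $\cK=\cC^*$ for which \eqref{eq:Phi} holds on $\cK^*=\cC$.
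\end{lem}

\begin{proof}
After scaling $e$ down, $\Phi(-e)$ is interior to $\cC$. Take the input $U=(Y,\gamma)\in\R^N\times\R$, the next state $Y$, the stage cost $\gamma$, and the closed convex cone
\[
  \cP=\big\{(X,Y,\gamma):X\in\cC^*,\ \ \gamma+\lambda^\top Y\ge\Phi(\lambda)^\top X\text{ for all }\lambda\in\cC-e\big\}.
\]
Concave functions have affine majorants, so $\cK=\cC^*$. On $\cP$ we have $\gamma+\lambda^\top Y\ge0$ for all $\lambda\in\cC$, so $Y\in\cK$. The choice $\lambda=-e$ gives $\gamma\ge e^\top Y+\Phi(-e)^\top X$. Thus $\gamma$ is positive on $\cP\setminus\{0\}$, which makes $\cP$ pointed and the cost interior to $\cP^*$. The cone is solid, since it projects onto $\cC^*$ and contains all $(0,Y,\gamma)$ with $Y\in\cC^*$ and $\gamma\ge e^\top Y$.

We use the following fact \cite[Corollaries~13.5.1 and~8.5.2]{Roc}. Let $\varphi$ be a closed concave function that is finite at the origin. The infimum of $\lambda^\top Y+t\gamma$ over all affine majorants $\gamma+(\cdot)^\top Y$ of $\varphi$ equals $t\varphi(\lambda/t)$ if $t>0$, the limit of this expression as $t\downarrow0$ if $t=0$, and $-\infty$ if $t<0$. Apply this to $\varphi=\Phi(\cdot)^\top X$, extended by $-\infty$ outside $\cC-e$. If $\mu=(\lambda,t)$ satisfies $(\eta,\mu)\in\cP^*$ for some $\eta$, then the infimum is finite for every $X\in\cK$, and the formula shows that it is linear in $X$. So $\phi$ exists. The case $t=1$ is \eqref{eq:Phi}.
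\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:construct}]
The plan is to compute $T$ modulo $O_{2\kappa}$, and then to use the free coefficient of $|x|^{2\kappa}$ to make the resulting map concave.

\emph{The Bellman step.} Use coordinates in which the regulator is linear quadratic to order $\kappa$. Since $G$ is invertible, the next state $z$ can serve as the input, and a linear change of coordinates makes $D=I$. The stage cost becomes
\[
  x^\top Sx+|z-Fx|^2+\beta(x,z)+O_{2\kappa},
\]
where $\beta$ is a polynomial with terms of degrees $\kappa+1,\ldots,2\kappa-1$. Let $\cH$ be the space of polynomials in $x$ with terms of these degrees. For $\lambda=(\Lambda,h,c)\in\Sym^n\times\cH\times\R$, define $\chi$ by
\[
  w_\lambda(x)=x^\top\Lambda x+h(x)+c|x|^{2\kappa}.
\]
Put $\tau=(I+\Lambda)^{-1}$, so that $\Ric(\Lambda)=S+F^\top(I-\tau)F$. The quadratic part of the objective in $Tw_\lambda$ is minimized at $z=\tau Fx$. The remaining terms have gradient $O_\kappa$ there, so this $z$ is optimal up to $O_{2\kappa}$. Hence
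\begin{equation}\label{eq:step}
  Tw_\lambda=x^\top\Ric(\Lambda)x+E(x)+O_{2\kappa},\qquad E(x)=h(\tau Fx)+\beta(x,\tau Fx),
\end{equation}
and $E\in\cH$.

\emph{The cone.} Let $\cC$ consist of the triples for which
\[
  x^\top\Lambda x+\eta h(x)+\eta^2c|x|^{2\kappa}\ge0\qquad\text{for all }|x|\le1,\ \eta\in\R.
\]
Equivalently,
\begin{equation}\label{eq:C}
  \Lambda\succeq0,\qquad c\ge0,\qquad h(x)^2\le4c|x|^{2\kappa}\,x^\top\Lambda x\quad\text{for }|x|\le1.
\end{equation}
This is a proper cone, $(\Lambda,0,c)$ is an interior point when $\Lambda\succ0$ and $c>0$, and $\chi(x)\in\cC^*$ for $|x|\le1$.

\emph{A convex correction.} From now on $|x|\le1$, $z=\tau Fx$ and $\Lambda\succ-I/2$, so that $0\prec\tau\prec2I$. The symbol $\lesssim$ hides constants that depend only on the regulator. Give $\cH$ the Fischer inner product, in which the monomials are orthogonal and $\|x^\alpha\|^2=\alpha!$. It is invariant under orthogonal changes of coordinates. Define an operator on $\cH$ by
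\[
  \cN h=\big((I+\Lambda)x\big)^\top\nabla h+\omega h,\qquad \omega=2n-\tr\tau\in(0,2n).
\]
In orthonormal coordinates that diagonalize $\tau$, the monomial $x^\alpha$ is an eigenvector of $\cN$ with eigenvalue $\omega+\sum_i\alpha_i/\tau_i$. This lies between $1/\tau_\alpha$ and $(2\kappa+4n)/\tau_\alpha$, where $\tau_\alpha=\min\{\tau_i:\alpha_i>0\}$. So $\cN$ is positive definite, and
\[
  [h]^2:=\langle h,\cN^{-1}h\rangle
\]
is comparable to $\sum_\alpha\tau_\alpha h_\alpha^2$, where $h=\sum_\alpha h_\alpha x^\alpha$. Since $|z_i|\lesssim\tau_i|x|$, a check on monomials gives
\begin{equation}\label{eq:mono}
  |h(z)|\lesssim[h]\,|x|^{\kappa+1},\qquad |\tau^{1/2}\nabla h(z)|\lesssim[h]\,|x|^\kappa\qquad\text{for all }h\in\cH.
\end{equation}

Put $\Psi(\Lambda,h)=\tr\tau+[h]^2$. If $\lambda\in\cC$, then \eqref{eq:C} gives $h^2\le4c/\tau_\alpha$ on the unit ball of the coordinate subspace spanned by the variables in $x^\alpha$. Hence $\tau_\alpha h_\alpha^2\lesssim c$. With \eqref{eq:mono}, this yields
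\begin{equation}\label{eq:size}
  \Psi\lesssim1+c,\qquad E(x)^2\lesssim(1+c)|x|^{2\kappa+2}\qquad\text{on }\cC.
\end{equation}

\emph{Second derivatives.} Let dots denote derivatives at $\sigma=0$ along a line $(\Lambda+\sigma V,h+\sigma\dot h)$. With the Frobenius norm in the second definition, put
\[
  a=|\tau^{1/2}Vz|,\qquad b=\|\tau^{1/2}V\tau\|,\qquad \hat h=\cN^{-1}h,\qquad d=\dot h-\dot{\cN}\hat h.
\]
From $\dot\tau=-\tau V\tau$ and $\ddot\tau=2\tau V\tau V\tau$ we get $\tr\ddot\tau=2b^2$, so $\ddot{\cN}$ is multiplication by $-2b^2$. Therefore
\begin{equation}\label{eq:second}
  \frac{d^2}{d\sigma^2}\,x^\top\Ric(\Lambda+\sigma V)x\,\Big|_{\sigma=0}=-2a^2,\qquad
  \ddot\Psi=2[d]^2+2b^2\big(1+\|\hat h\|^2\big).
\end{equation}
The same formulas give $\dot z=-\tau Vz$ and
\[
  |\dot z|\lesssim a\lesssim b|x|,\qquad |\ddot z|\le2ab,\qquad |\dot\omega|\lesssim b.
\]
Keep $\hat h$, $d$, $\omega$ and $\dot\omega$ at their values for $\sigma=0$. By the definitions of $\hat h$ and $d$,
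\[
  h+\sigma\dot h=\big((I+\Lambda+\sigma V)x\big)^\top\nabla\hat h+\omega\hat h+\sigma(\dot\omega\hat h+d).
\]
Evaluate this polynomial at $z(\sigma)=(I+\Lambda+\sigma V)^{-1}Fx$. The unbounded matrix cancels, and along the line
\[
  E(x)=\psi(x,z(\sigma))+\sigma(\dot\omega\hat h+d)(z(\sigma)),
\]
where $\psi(x,z)=(Fx)^\top\nabla\hat h(z)+\omega\hat h(z)+\beta(x,z)$. The polynomial $\psi$ has terms of degree at least $\kappa+1$, with coefficients $\lesssim1+\|\hat h\|$. Differentiating twice,
\[
  \ddot E(x)=\dot z^\top(\nabla_z^2\psi)\dot z+(\nabla_z\psi)^\top\ddot z+2\dot\omega\,\nabla\hat h(z)^\top\dot z+2\nabla d(z)^\top\dot z.
\]
In absolute value, each of the first three terms is $\lesssim ab(1+\|\hat h\|)|x|^\kappa$. The last is $\lesssim a[d]\,|x|^\kappa$ by \eqref{eq:mono}. In view of \eqref{eq:second},
\begin{equation}\label{eq:Edd}
  \ddot E(x)^2\lesssim\ddot\Psi\,|x|^{2\kappa}a^2.
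\end{equation}

\emph{The model.} For constants $L_1,L_2>0$, define
\[
  \Phi(\Lambda,h,c)=\big(\Ric(\Lambda),\ E,\ L_2(1+c)-L_1\Psi(\Lambda,h)\big).
\]
If $L_1$ is large, then \eqref{eq:C}, \eqref{eq:second} and \eqref{eq:Edd} show that $-\ddot\Phi\in\cC$ along every line. So $\Phi(\cdot)^\top X$ is concave on $\{\Lambda\succ-I/2\}$ for every $X\in\cC^*$. Fix such an $L_1$. On $\cC$ we have $\Ric(\Lambda)\succeq S$. If $L_2$ is large, then \eqref{eq:size} gives $\Phi(\lambda)-(S/2,0,1)\in\cC$ for all $\lambda\in\cC$, so $\Phi$ maps $\cC$ into its interior.

Lemma~\ref{lem:realize}, with $e=(I/4,0,1)$, now provides a solvable problem with this $\Phi$. By \eqref{eq:step}, it satisfies $Tw_\lambda=w_{\Phi(\lambda)}+O_{2\kappa}$ for every $\lambda\in\cK^*=\cC$.
\end{proof}

\end{document}
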